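\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\T}{\mathscr T}
\newcommand{\Hs}{\mathscr H}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\clco}{\operatorname{cl\,co}}
\DeclareMathOperator{\gr}{graph}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\begin{frontmatter}

\title{Purely Unrectifiable Sets Need Not Be Removable for Weak Epigraphical and Viscosity Solutions}
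\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a tube is viable when the tangency condition holds at almost every point of every rectifiable curve, that is, outside a purely unrectifiable set. For continuous tubes of locally bounded variations, and convex dynamics measurable in time and Lipschitz in the state, the answer is positive for the contingent cone. For its convex hull the answer is negative in dimension at least two, even for Lipschitz tubes. The same construction yields a purely unrectifiable set $Z$ of Hausdorff dimension one with the following property. For any evolution Hamilton-Jacobi equation with continuous coercive Hamiltonian, every strict $C^1$ subsolution is a uniform limit of locally Lipschitz functions that satisfy the equation on their sub- and superdifferentials outside $Z$. The size of $Z$ is sharp, since purely unrectifiable Borel sets of $\sigma$-finite length are removable.
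\end{abstract}

\end{frontmatter}

\section{Introduction}

Weak solutions of Hamilton-Jacobi-Bellman (HJB) equations can be defined by tangents to the epigraph or, as in the theory of viscosity solutions \cite{CEL}, by normals. For a tube $t\rightsquigarrow E(t)\subset\R^d$ and an inclusion $x'\in\Phi(t,x)$, the two approaches correspond to the conditions
\begin{align}
\T_{\gr E}(t,y)\cap(\{1\}\times\Phi(t,y))&\neq\emptyset,\label{T}\\
\clco\T_{\gr E}(t,y)\cap(\{1\}\times\Phi(t,y))&\neq\emptyset,\label{coT}
\end{align}
where $\T$ is the contingent cone. At a given point \eqref{coT} is weaker than \eqref{T}. Nevertheless, for continuous dynamics the two conditions are equivalent when imposed at all points, as shown by Guseinov, Subbotin and Ushakov \cite{GSU}. Frankowska, Plaskacz and Rze\.zuchowski \cite{FPR} proved that, for absolutely continuous tubes and time-measurable dynamics, they are still equivalent, and imply viability, when imposed for a.e. $t$ and all $y\in E(t)$. This underlies the uniqueness theory for HJB equations with time-measurable data (cf. \cite{BF}).

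In \cite{Basco}, Basco introduced continuous tubes of locally bounded variations, together with the corresponding class of weak epigraphical solutions, and imposed \eqref{coT} for a.e. $t$. For such tubes a null set of times cannot be neglected. If $c$ is the Cantor function, extended by $1$, then $E(t)=\{c(t)\}$ satisfies \eqref{T} for $\Phi=\{0\}$ and a.e. $t$, but it is not viable. This example is known (see \cite{Bothe92} and \cite[Section 3]{Bothe26}). Together with the function $u(t,x)=c(t)-1$, which solves $-u_t+|D_xu|=0$ for a.e. $t$, it shows that Corollary 4.5 and Theorem 3.3 of \cite{Basco} do not hold as stated. We use only definitions from that paper.

The example works because a null set of times can carry a positive part of the length of an arc. This suggests measuring exceptional sets by length along arcs, and leads to the following question.
\begin{quote}
\emph{Is a continuous tube of locally bounded variations viable if \eqref{coT} holds at almost every point of every rectifiable curve, that is, outside a purely unrectifiable set?}
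\end{quote}
We show that the answer depends on the convex hull. Under the usual assumptions on $\Phi$, it is positive for \eqref{T} (Theorem \ref{th_pos}). For \eqref{coT} it is positive if $d=1$ and negative if $d\ge2$, even for a Lipschitz tube and $\Phi=\{0\}$ (Theorem \ref{th_tube}). So the normals which reveal that a tube is not viable can avoid every curve.

The central result is the counterpart of this fact for equations (Theorem \ref{th_main}). There is one purely unrectifiable set $Z$ such that, for every continuous coercive Hamiltonian, the locally Lipschitz functions solving the equation outside $Z$ approximate all strict $C^1$ subsolutions. The set $Z$ can be taken null for any prescribed Hausdorff measure with gauge $o(r)$, whereas purely unrectifiable Borel sets of $\sigma$-finite length are removable. For continuous Hamiltonians depending only on the gradient, some purely unrectifiable Borel set fails to be removable for Lipschitz solutions exactly when the Hamiltonian is not affine.

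The flexibility of almost everywhere solutions is classical \cite{DM}. After Buczolich's solution of the gradient problem \cite{Buc}, everywhere differentiable a.e. solutions were built in \cite{DevMat,DevJar}. Zelen\'y \cite{Zel} showed that the preimage of a ball under a gradient can be non-empty and one-dimensional. Differentiable functions cannot separate \eqref{T} from \eqref{coT}, since the tangent cones to their epigraphs are convex. The closest result we know is due to Cs\"ornyei, Preiss and Ti\v ser \cite{CPT}. They construct a Lipschitz function whose points of differentiability, inside a certain $G_\delta$ set containing a dense set of lines, form a purely unrectifiable set. Here one-sided differentials have to be controlled, at all points of the space. Our construction is a convex integration scheme whose key estimate is a version of Doob's upcrossing inequality for the velocity of a curve. The positive results use the notion of width \cite{ACP,MP} and a lemma of Zahorski \cite{Zah}. Lower bounds by projections, for differentiable functions, go back to \cite{HMWZ}.

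Section 2 fixes the notation, Section 3 states the results, and Section 4 contains the proofs. Two auxiliary results are proved in the Appendix.

\section{Preliminaries and Notations}

We write $\B$ for the closed unit ball, $\mu$ for the Lebesgue measure on $\R$, $d_{\Hs}$ for the Hausdorff distance, and $\Hs^1$ for the length measure. A \emph{gauge} is a non-decreasing continuous function $\varphi\ge0$ with $\varphi(r)/r\to0$ as $r\to0+$, and $\Hs^\varphi$ is the associated Hausdorff measure.

Let $K$ be closed and $z\in K$. The negative polar $\T_K(z)^-$ consists of the \emph{normals} at $z$, that is, the vectors $\nu$ with $\ps{\nu}{z'-z}\le o(|z'-z|)$ for $z'\in K$. Its polar is $\clco\T_K(z)$. The Fr\'echet sub- and superdifferential of $u$ are denoted by $D^-u$ and $D^+u$. One has $\xi\in D^-u(z)$ if and only if $(\xi,-1)$ is normal to $\epi u$ at $(z,u(z))$. If $u$ is locally Lipschitz, every non-zero normal is a positive multiple of such a vector (cf. \cite[Chapters 6, 8]{RW}).

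A set $Z\subset\R^N$ is \emph{purely unrectifiable} if it meets every Lipschitz curve in a set of zero length. It suffices to test regular $C^1$ arcs. By the area formula, for such $Z$ and any Lipschitz curve $\Gamma$,
\begin{equation}\label{area}
\Gamma'=0\quad\text{a.e. on }\Gamma^{-1}(Z).
\end{equation}
We say that $Z$ has \emph{null projections} if $\mu(\pi(Z))=0$ for a dense set of linear functionals $\pi$. By the Besicovitch-Federer theorem \cite[Theorem 18.1]{Mat}, every purely unrectifiable Borel set of $\sigma$-finite length has null projections.

Let $I=[0,T]$ or $I=[0,+\infty[$. A \emph{tube} is a map $E:I\rightsquigarrow\R^d$ with non-empty closed values. It is of \emph{locally bounded variations} (LBV) in the sense of \cite[Definition 3.2]{Basco} exactly when its $d_{\Hs}$-variation $V(t)$ on $[0,t]$ is finite for all $t\in I$. In that case the one-sided $d_{\Hs}$-limits of $E$ exist. So, if $E$ is also Painlev\'e-Kuratowski continuous, then $V$ is continuous. We put
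\[\mu_E:=\mu+dV.\]
For a locally Lipschitz tube, $\mu_E$ and $\mu$ have the same null sets. The class $\mathcal Epi_{loc}$ consists of the lower semicontinuous functions $u$ on $[0,+\infty[\times\R^n$ such that $t\rightsquigarrow\epi u(t,\cdot)$ is a continuous LBV tube.

A tube is \emph{viable} for $\Phi$ if from every point of its graph starts a solution of $x'\in\Phi(t,x)$ with $x(t)\in E(t)$ at all later times. We need a special case of a result of \cite[Section 4]{FPR}.

\begin{proposition}[\cite{FPR}]\label{FPR}
Let $E$ be a $d_{\Hs}$-Lipschitz tube on a compact interval. Let $\Phi$ have non-empty compact convex values and be bounded, measurable in $t$, and Lipschitz in $x$ uniformly in $t$. If \eqref{coT} holds for a.e. $t$ and all $y\in E(t)$, then $E$ is viable.
\end{proposition}

\section{The Main Results}

Let $n\ge1$. For $z=(t,x)$ and $\xi=(\tau,p)$ in $\R^{1+n}$ put $G(z,\xi):=-\tau+H(t,x,-p)$. With the sign convention of \cite{Basco}, we consider the equation
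\begin{equation}\label{HJ}
G(z,Du)=-u_t+H(t,x,-D_xu)=0.
\end{equation}
Viscosity solutions are defined by $G\ge0$ on $D^-u$ and $G\le0$ on $D^+u$.

\begin{definition}\label{def}
A locally Lipschitz function $u$ on an open set $O\subset\R^{1+n}$ \emph{solves \eqref{HJ} outside $Z$} if
\[G(z,\xi)=0\qquad\text{for all } z\in O\setminus Z,\ \ \xi\in D^-u(z)\cup D^+u(z).\]
\end{definition}

At the points outside $Z$, this requirement implies both the viscosity inequalities and the equation on the normals to the epigraph. We consider two alternative assumptions on the Hamiltonian.
\begin{itemize}[leftmargin=3em]
\item[\textbf{H.1}] $H$ is continuous, and $H(t,x,p)\to+\infty$ as $|p|\to\infty$, locally uniformly in $(t,x)$.
\item[\textbf{H.2}] $H=H(p)$ is continuous and not affine.
\end{itemize}

\begin{theorem}\label{th_main}
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For every gauge $\varphi$ there is a purely unrectifiable $G_\delta$ set $Z\subset\R^{1+n}$, with $\Hs^\varphi(Z)=0$, having the following property. Assume \textnormal{\textbf{H.1}}, let $O$ be open, let $v\in C^1(O)$ satisfy $G(z,Dv(z))<0$ on $O$, and let $\eps:O\to]0,1]$ be continuous. Then there is a locally Lipschitz function $u$ solving \eqref{HJ} outside $Z$, with $|u-v|\le\eps$ on $O$ and $|u_t-v_t|\le\eps$ a.e.
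\item There is a purely unrectifiable Borel set $Z^*\subset\R^{1+n}$ such that, for every $H$ satisfying \textnormal{\textbf{H.2}}, some Lipschitz function on $\R^{1+n}$ solves \eqref{HJ} outside $Z^*$ and is not a viscosity solution.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th_tube}
Let $d\ge2$ and let $\varphi$ be a gauge. There are a Lipschitz tube $E:[0,+\infty[\rightsquigarrow\R^d$ and a purely unrectifiable Borel set $Z'$, with $\Hs^\varphi(Z')=0$, such that
\[(1,0)\in\clco\T_{\gr E}(t,y)\qquad\text{for all }(t,y)\in\gr E\setminus Z',\ t>0,\]
and yet $\bigcap_{t\ge t_0}E(t)=\emptyset$ for every $t_0$. In particular, $E$ is not viable for $\Phi=\{0\}$.
\end{theorem}

For the positive results we assume the following on the dynamics.
\begin{itemize}[leftmargin=3em]
\item[\textbf{D}] $\Phi$ has non-empty closed convex values and is measurable in $t$. There are locally integrable functions $\rho,c_r:I\to[0,+\infty[$ such that $\Phi(t,x)\subset\rho(t)(1+|x|)\B$ and $\Phi(t,\cdot)$ is $c_r(t)$-Lipschitz on $r\B$, for all $t$, $x$ and $r>0$.
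\end{itemize}
We say that \eqref{T}, or \eqref{coT}, \emph{holds outside $Z\subset\R^{1+d}$} if it holds for $\mu_E$-a.e. $t$ and all $y\in E(t)$ with $(t,y)\notin Z$.

\begin{theorem}\label{th_pos}
Assume \textnormal{\textbf{D}} and let $E$ be a continuous LBV tube. Then $E$ is viable in each of the following cases:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item \eqref{T} holds outside a purely unrectifiable set;
\item \eqref{coT} holds outside a set with null projections, for instance a purely unrectifiable Borel set of $\sigma$-finite length;
\item $d=1$ and \eqref{coT} holds outside a purely unrectifiable set.
\end{enumerate}
\end{theorem}

We apply this to the infinite horizon problem without state constraints. Let $\Phi(t,x)\subset\R^{n+1}$, $x\in\R^n$, satisfy \textbf{D} with $c_r=c$ independent of $r$, and put $H(t,x,p,q):=\max_{X\in\Phi(t,x)}\ps{(p,q)}{X}$. At a point $(t,x,\zeta)\in\epi u$ consider the conditions
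\begin{gather}
-\tau+H(t,x,-p,-q)=0\quad\text{for all }(\tau,p,q)\in\T_{\epi u}(t,x,\zeta)^-,\label{epi}\\
(\{1\}\times\Phi(t,x))\cap\T_{\epi u}(t,x,\zeta)\ne\emptyset,\quad -(\{1\}\times\Phi(t,x))\subset\T_{\epi u}(t,x,\zeta).\label{cont}
\end{gather}
The first is the equation of weak epigraphical solutions. By separation, it is equivalent to \eqref{cont} with $\clco\T$ in place of $\T$. The words ``outside $Z\subset\R^{n+2}$'' are understood as above, with $E(t)=\epi u(t,\cdot)$.

\begin{corollary}\label{cor}
In this setting, at most one $u\in\mathcal Epi_{loc}$ with $\lim_{t\to+\infty}\sup_x|u(t,x)|=0$ satisfies either \eqref{epi} outside some set with null projections, or \eqref{cont} outside some purely unrectifiable set.
\end{corollary}

\begin{remark}
\begin{enumerate}[label=(\alph*)]
\item The corollary is sharp. Take $\Phi=\B\times\{0\}$, so that $H=|p|$ and $0$ is a solution. Apply Theorem \ref{th_main}(a) with $O=\{t>-1\}$, $v=-e^{-t}$ and $\eps=e^{-t}/3$. The resulting $u$ is negative and vanishes at infinity. It is Lipschitz, because $|D_xu|=u_t\le 4e^{-t}/3$ a.e. It satisfies \eqref{epi} outside its graph over $Z$, which is purely unrectifiable and $\Hs^\varphi$-null.
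\item By (a) and the corollary, $Z$ does not have $\sigma$-finite length. So, if $\varphi(r)=r/\log(1/r)$ near $0$, its Hausdorff dimension is exactly one.
\item For any continuous $H$, sets with null projections are removable for locally Lipschitz viscosity solutions (Proposition \ref{prop_rem}). Hence Theorem \ref{th_main}(a) fails for $\varphi(r)=r$.
\item If $H=H(p)$ is affine, every purely unrectifiable Borel set is removable for Lipschitz solutions. Indeed, such a set is Lebesgue null by Fubini's theorem, so the mollifications of $u$ are classical solutions. Thus \textbf{H.2} is optimal in Theorem \ref{th_main}(b).
\end{enumerate}
\end{remark}

\section{Proofs}

\subsection{Oscillations with a Finite Cost Along Curves}

Fix $k\ge1$ and a gauge $\varphi$. A function on $\R\times\R^k$ is called periodic if it is $\mathbb Z^{1+k}$-periodic. The next lemma provides a small function $w$ with a definite slope in $x$ wherever a cost $\eta$ is at most $1$. This cost dominates $w_t$. Up to small errors, its integral along a curve is paid for by changes of direction of the curve.

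\begin{lemma}\label{block}
Let $M\ge1$ be an integer, $\theta=1/M$ and $0<\delta<1$. There exist smooth periodic functions $w$ and $\eta$, a number $r>0$ and a closed $1$-periodic set $A\subset\R$ such that:
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $|w|\le\delta$, $|D_xw|\le9k$, $|w_t|\le6k\eta$ and $\theta\le\eta\le2$;
\item if $\eta(z)\le1$, there is $h\in\{0\}\times\R^k$ with $r\le|h|\le\delta$ and
\[w(z+h)-w(z)\ge|h|,\qquad w(z-h)-w(z)\le-|h|;\]
\item $\eta=\theta$ outside $\R\times A^k$, $\mu(A\cap[0,1])\le\delta$, and $[0,1]\times(A\cap[0,1])^k$ is covered by sets $Q$ of diameter at most $\delta$ with $\sum\varphi(\operatorname{diam}Q)\le\delta$;
\item if $\gamma:[a,b]\to\R^k$ is Lipschitz, with first component $X$, and $b-a+\Var X\le1$, then
\[\int_a^b\eta(t,\gamma(t))\,dt\le\theta(b-a)+\Var X-|X(b)-X(a)|+\delta.\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textsc{Step 1 (Construction):} We superpose $2M$ waves, with speeds $v_j=0$ for odd $j$ and $v_j=\theta$ for even $j$. Wave $j$ depends on a multiple $\lambda_j$ of $M$ and on $0<b_j<1/(8\lambda_j)$. Put $\ell_j(s):=\dist(s,(2\lambda_j)^{-1}\mathbb Z)$. Take smooth $1/\lambda_j$-periodic functions $f_j$ and $\chi_j$ on $\R$ such that
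\begin{gather*}
|f_j|\le3/\lambda_j,\qquad|f_j'|\le5,\qquad|f_j'|=5\text{ on }\{\ell_j\ge b_j/2\},\\
0\le\chi_j\le1,\qquad\chi_j=1\text{ on }\{\ell_j\le b_j/2\},\qquad\chi_j=0\text{ on }\{\ell_j>b_j\}.
\end{gather*}
One obtains $f_j$ by mollifying $5\dist(\cdot,\lambda_j^{-1}\mathbb Z)$. Fix a smooth $\psi:\R^k\to[0,1]$, equal to $1$ on $2\B$ and to $0$ outside $3\B$. Starting from $W_0=0$ and $a_0=P_0=1$, define the periodic functions
\begin{align*}
\omega_j&:=\sum_{m=1}^kf_j(x_m-v_jt),& a_j&:=a_{j-1}\,\psi(D_xW_j)\prod_{m=1}^k\chi_j(x_m-v_jt),\\
W_j&:=W_{j-1}+a_{j-1}\omega_j,& P_j&:=P_{j-1}\,\chi_j(x_1-v_jt).
\end{align*}
The sequences $a_j$ and $P_j$ are non-increasing, and $0\le a_j\le P_j\le1$.

At step $j$ we choose $\lambda_j$, $b_j$ and a radius $s_j$, in this order. First, $\lambda_j$ is so large that
\begin{equation}\label{lam}
\frac{3k}{\lambda_j}\le2^{-j}\min\Big\{\delta,\frac{s_1}4,\dots,\frac{s_{j-1}}4\Big\},\qquad\frac{3k}{\lambda_j}\|Da_{j-1}\|_\infty\le2^{-j}\theta.
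\end{equation}
Next, $b_j$ is so small that
\begin{equation}\label{bj}
4\lambda_jb_j(1+\Lip P_{j-1})\le2^{-j-1}\delta.
\end{equation}
Finally, $s_j\in]0,\delta]$ is such that $DW_j$ oscillates by at most $1/2$ on balls of radius $s_j$. We set
\[w:=W_{2M},\qquad\eta:=\theta\sum_{i=0}^Ma_{2i},\qquad r:=\min_js_j,\qquad A:=\{\ell_1\le b_1\}.\]

We have $a_1=0$ outside $\R\times A^k$, and $\mu(A\cap[0,1])=4\lambda_1b_1$. The set $[0,1]\times(A\cap[0,1])^k$ is covered by at most $(2\lambda_1+1)^k/b_1$ cubes of side $2b_1$. Since $\varphi(s)=o(s)$, we get (iii) by taking $b_1$ small enough at the first step.

\textsc{Step 2 (Proof of (i) and (ii)):} Since $|\omega_j|\le3k/\lambda_j$, \eqref{lam} gives $|w|\le\delta$ and $|w-W_j|\le s_j/4$. Where $a_{j-1}=0$, also $Da_{j-1}=0$, so $DW_j=DW_{j-1}$. Where $a_{j-1}>0$, we have $|D_xW_{j-1}|\le3$, so $|D_xW_j|\le3+5k+1$. By induction, $|D_xw|\le9k$. Only the even waves depend on $t$, hence
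\[|w_t|\le5k\theta\sum_{i=1}^Ma_{2i-1}+\theta\le6k\eta.\]
Clearly $\theta\le\eta\le1+\theta$, and (i) follows.

Suppose that $|D_xW_j(z)|\le2$ for all $j$. We claim that $a_j(z)=1$ for all $j$. If $a_{j-1}(z)=1$, then $Da_{j-1}(z)=0$, so
\[|D_x\omega_j(z)|=|D_xW_j(z)-D_xW_{j-1}(z)|\le4.\]
Thus $|f_j'(x_m-v_jt)|<5$ for each $m$, all the factors in the definition of $a_j(z)$ equal $1$, and the claim follows. In this case $\eta(z)=1+\theta$.

So, if $\eta(z)\le1$, there is $j$ with $|D_xW_j(z)|>2$. Let $h$ have length $s_j$ and the direction of $(0,D_xW_j(z))$. Then $\pm(W_j(z\pm h)-W_j(z))\ge3s_j/2$. Since $|w-W_j|\le s_j/4$, we obtain (ii).

\textsc{Step 3 (Proof of (iv)):} All functions are evaluated at $(t,\gamma(t))$ and integrated over $[a,b]$. Recall that $P_j$ depends only on $(t,x_1)$. Let $Q_j(t)$ be the integral of $\chi_j$ from $X(a)-v_ja$ to $X(t)-v_jt$. These two points are at distance at most $1$, so $|Q_j|\le4\lambda_jb_j$. Integrating by parts and using \eqref{bj},
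\begin{equation}\label{parts}
\Big|\int P_j\,(X'-v_j)\Big|=\Big|\int P_{j-1}\,Q_j'\Big|\le2^{-j-1}\delta=:e_j.
\end{equation}
Applying this with $j=2i$ and $j=2i-1$, we get
\[\theta\int P_{2i}\le\int(P_{2i-1}-P_{2i})|X'|+e_{2i-1}+e_{2i}.\]
As $P_j$ is non-increasing in $j$, we have $\sum_i(P_{2i-1}-P_{2i})\le P_1$. Therefore
\[\int\eta\le\theta(b-a)+\int P_1|X'|+\frac\delta2.\]
Let $\epsilon\in\{-1,1\}$ be such that $\epsilon(X(b)-X(a))\ge0$. By \eqref{parts} with $j=1$,
\[\int P_1|X'|\le\int P_1(|X'|-\epsilon X')+\frac\delta4\le\Var X-|X(b)-X(a)|+\frac\delta4.\qedhere\]
\end{proof}

We now fix a sequence of such blocks. Put $\Delta_1=1/2$. Given $\Delta_i$, let $w_i,\eta_i,r_i,A_i$ be provided by Lemma \ref{block} with $M=2^i$ and $\delta=\delta_i:=2^{-i}\Delta_i$. Then choose a power of two $\Delta_{i+1}\le\Delta_i/2$ such that $\eta_i$ oscillates by at most $2^{-i}$ on balls of radius $\sqrt{\Delta_{i+1}}$. Define
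\[Z_0:=\Big\{z\in\R^{1+k}\;\Big|\;\sum_i\eta_i(z)=+\infty\Big\}.\]

\begin{lemma}\label{Z0}
$Z_0$ is a purely unrectifiable $G_\delta$ set, and $\Hs^\varphi(Z_0)=0$.
\end{lemma}

\begin{proof}
The sum is lower semicontinuous, so $Z_0$ is a $G_\delta$ set. By Lemma \ref{block}(iii), each point of $Z_0$ lies in $\R\times A_i^k$ for infinitely many $i$. Since $\sum\delta_i<\infty$, we get $\Hs^\varphi(Z_0)=0$. Moreover, the projection of $Z_0$ on each axis $x_m$ lies in the null set $\limsup A_i$. Hence $Z_0$ meets every Lipschitz graph over such an axis in zero length. A regular $C^1$ arc is locally a Lipschitz graph over some axis, so it remains to consider graphs over the $t$ axis.

Let $\gamma$ be $L$-Lipschitz on an interval of length one. Let $\gamma^i$ be its piecewise affine interpolation with mesh $\Delta_i$, and $X^i$ the first component of $\gamma^i$. For large $i$ we have $(1+L)\Delta_i\le1$ and $|\gamma-\gamma^{i+1}|\le\sqrt{\Delta_{i+1}}$. Apply Lemma \ref{block}(iv) to $\gamma^{i+1}$ on each of the $1/\Delta_i$ intervals of the mesh $\Delta_i$. On such an interval, the modulus of the increment of $X^{i+1}$ equals the variation of $X^i$. Summing over the intervals,
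\[\int\eta_i(t,\gamma(t))\,dt\le3\cdot2^{-i}+\Var X^{i+1}-\Var X^i.\]
The sequence $\Var X^i$ is non-decreasing and bounded by $L$, so the right-hand side is summable in $i$. Thus $(t,\gamma(t))\notin Z_0$ for a.e. $t$.
\end{proof}

\subsection{Proof of Theorems \ref{th_main} and \ref{th_tube}}

Let $l\ge1$ and $N=l+k$. Write $z=(y,x)\in\R^l\times\R^k$, put $\pi_m(z):=(y_m,x)$, and define
\[Z:=\bigcap_{m=1}^l\pi_m^{-1}(Z_0).\]
This $G_\delta$ set is purely unrectifiable, because every regular $C^1$ arc has, locally, a regular image under some $\pi_m$. If $l=1$, then $Z=Z_0$.

\begin{proposition}[Flexibility]\label{flex}
Let $O\subset\R^N$ and $U\subset O\times\R^N$ be open. Let $u_0\in C^1(O)$ satisfy $(z,Du_0(z))\in U$ on $O$, and let $\eps:O\to]0,1]$ be continuous. Then there are $u_j\in C^1(O)$, converging uniformly to a function $u$, such that:
\begin{enumerate}[label=\textnormal{(\roman*)}]
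\item $(z,Du_j(z))\in U$, $|u_j-u_0|\le\eps$ and $|D_y(u_j-u_0)|\le\eps$ on $O$;
\item if $\xi\in D^-u(z)\cup D^+u(z)$, then $Du_j(z)\to\xi$;
\item if moreover $z\notin Z$, then $(z,\xi)$ lies on the boundary of $U$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $K_j$ be an increasing sequence of non-empty compact sets exhausting $O$, and let $m_j\in\{1,\dots,l\}$ be congruent to $j$ modulo $l$. We choose inductively indices $i_1<i_2<\dots$, and abbreviate
\[\bar w_j=w_{i_j}\circ\pi_{m_j},\quad\bar\eta_j=\eta_{i_j}\circ\pi_{m_j},\quad\bar\delta_j=\delta_{i_j},\quad\bar r_j=r_{i_j}.\]
Suppose that $u_{j-1}$ has been built, with $(z,Du_{j-1}(z))\in U$ on $O$. Put
\begin{gather*}
d_j(z):=\min\{1,\dist((z,Du_{j-1}(z)),U^c)\},\\
B_j:=\sum_{j'<j,\ m_{j'}=m_j}\bar\eta_{j'},\qquad\alpha_j:=\frac{\eps\,d_j\,e^{-B_j}}{100kl}.
\end{gather*}
The function $\alpha_j$ is positive and continuous. Take $\psi_j\in C_c^\infty(O)$ with $0\le\psi_j\le\alpha_j$ on $O$ and $\psi_j\ge\alpha_j/2$ on $K_j$. Take $0<R_j<1/j$ such that, whenever $z\in K_j$ and $|z'-z|\le R_j$, one has $z'\in O$ and $|Du_{j-1}(z')-Du_{j-1}(z)|\le1/j$. Finally, choose $i_j$ so large that
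\begin{gather}
\bar\delta_j\le2^{-j}\min\{R_1,\dots,R_j,\bar r_1,\dots,\bar r_{j-1}\},\label{d1}\\
\bar\delta_j(1+\|D\psi_j\|_\infty)\le2^{-j-1}\min_{\operatorname{supp}\psi_j}\eps d_j,\label{d2}
\end{gather}
and set $u_j:=u_{j-1}+\psi_j\bar w_j$.

\textsc{Step 1 (Proof of (i)):} By Lemma \ref{block}(i) and \eqref{d2},
\[|Du_j-Du_{j-1}|\le21k\,\alpha_j+d_j/4<d_j,\]
so $(z,Du_j(z))\in U$. Also $|u_j-u_{j-1}|\le2^{-j-1}\eps$, and
\[|D_y(u_j-u_{j-1})|\le\frac{6\eps}{100\,l}\,\bar\eta_je^{-B_j}+2^{-j-1}\eps.\]
Since $\bar\eta_j\le2$, for each $m$ we have
\[\sum_{m_j=m}\bar\eta_je^{-B_j}\le e^2\sum_{m_j=m}\int_{B_j}^{B_j+\bar\eta_j}e^{-s}ds\le e^2<8.\]
Summing over $j$ gives (i). By \eqref{d1}, the uniform limit $u$ satisfies
\begin{equation}\label{tail}
|u-u_{j-1}|\le2^{1-j}R_j,\qquad|u-u_j|\le2^{-j}\bar r_j.
\end{equation}

\textsc{Step 2 (Proof of (ii)):} Fix $z\in O$. By \eqref{tail} and the choice of $R_j$,
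\[u(z+R_je)-u(z)=R_j\ps{Du_{j-1}(z)}{e}+o(R_j),\]
uniformly for $|e|=1$. If $\xi\in D^-u(z)$, it follows that $\ps{Du_{j-1}(z)-\xi}{e}\ge-o(1)$ uniformly in $e$. Hence $Du_j(z)\to\xi$. The case of $D^+u(z)$ is symmetric.

\textsc{Step 3 (Proof of (iii)):} By (ii), $(z,\xi)$ lies in the closure of $U$. Suppose that $(z,\xi)\in U$ and $z\notin Z$. Choose $m$ with $\sum_i\eta_i(\pi_mz)<\infty$, and consider only large $j$ with $m_j=m$. Then $B_j(z)$ is bounded and $d_j(z)$ has a positive limit, so $\psi_j(z)\ge c$ for some $c>0$. Also $\bar\eta_j(z)\le1$. Thus Lemma \ref{block}(ii) gives $h_j$ with $\bar r_j\le|h_j|\le\bar\delta_j\le R_j$ and $\pm(\bar w_j(z\pm h_j)-\bar w_j(z))\ge|h_j|$.

We compare the values of $u=u_{j-1}+\psi_j\bar w_j+(u-u_j)$ at $z\pm h_j$ and at $z$. By (ii), the first term changes by $\pm\ps{\xi}{h_j}+o(|h_j|)$. By \eqref{tail}, the last one changes by $o(|h_j|)$. By \eqref{d2}, the middle one changes by $\psi_j(z)(\bar w_j(z\pm h_j)-\bar w_j(z))+o(|h_j|)$. Therefore
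\begin{align*}
u(z+h_j)-u(z)-\ps{\xi}{h_j}&\ge c|h_j|-o(|h_j|),\\
u(z-h_j)-u(z)+\ps{\xi}{h_j}&\le-c|h_j|+o(|h_j|).
\end{align*}
The first inequality excludes $\xi\in D^+u(z)$ and the second excludes $\xi\in D^-u(z)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th_main}]
(a) Apply Proposition \ref{flex} with $l=1$, $k=n$, $u_0=v$ and $U=\{(z,\xi)\mid z\in O,\ G(z,\xi)<0\}$. By (i), $|\partial_tu_j-v_t|\le\eps$ and $H(t,x,-D_xu_j)<v_t+1$. So, by \textbf{H.1}, the gradients $Du_j$ are locally bounded uniformly in $j$. Hence $u$ is locally Lipschitz and satisfies the stated bounds. By (iii), it solves \eqref{HJ} outside $Z=Z_0$.

(b) For each non-zero $\nu\in\mathbb Q^{1+n}$, fix orthonormal coordinates whose last axis is parallel to $\nu$. Let $Z_\nu$ be the set $Z$ in these coordinates, with $l=n$ and $k=1$. Put $Z^*:=\bigcup_\nu Z_\nu$.

Write $\tilde H(p)=H(-p)$ and $G(\xi)=-\tau+\tilde H(p)$. By \textbf{H.2}, there are $p_0,p_1$ such that $\tilde H(p_0)$ differs from the mean of $\tilde H(p_0+p_1)$ and $\tilde H(p_0-p_1)$. Take $\tau_0$ strictly between $\tilde H(p_0)$ and this mean, and put
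\[\xi_0=(\tau_0,p_0),\qquad\nu=\big(\tfrac12(\tilde H(p_0+p_1)-\tilde H(p_0-p_1)),\,p_1\big).\]
Then $G(\xi_0)G(\xi_0\pm\nu)<0$ for both signs. By continuity we may replace $\nu$ with a rational vector, and find a constant $\eps\in]0,1]$ such that $G(\xi_0)G<0$ on $\xi_0\pm\nu+\eps\B$. Apply Proposition \ref{flex} in the coordinates attached to $\nu$, with $O=\R^{1+n}$, $u_0=\ps{\xi_0}{\cdot}$ and
\[U=O\times\{\xi\mid G(\xi_0)G(\xi)>0,\ |\ps{\xi-\xi_0}{\nu}|<|\nu|^2\}.\]
By (i), the gradients $Du_j$ are uniformly bounded, so $u$ is Lipschitz.

Let $z\notin Z^*$ and $\xi\in D^-u(z)\cup D^+u(z)$. By (i) and (ii), $G(\xi_0)G(\xi)\ge0$, and the component of $\xi-\xi_0$ orthogonal to $\nu$ has norm at most $\eps$. By the choice of $\eps$, this rules out $|\ps{\xi-\xi_0}{\nu}|=|\nu|^2$. So (iii) forces $G(\xi)=0$.

Finally, $u-u_0$ is bounded. Minimizing $u-u_0+\kappa\sqrt{1+|z|^2}$ and maximizing $u-u_0-\kappa\sqrt{1+|z|^2}$, we find subgradients and supergradients of $u$ within distance $\kappa$ of $\xi_0$, for any $\kappa>0$. Since $G(\xi_0)\ne0$, one of the viscosity inequalities fails.
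\end{proof}

\begin{proof}[Proof of Theorem \ref{th_tube}]
Apply Proposition \ref{flex} with $l=1$, $k=d-1$, $O=\R^d$, $U=\R^d\times\R^d$, $u_0=t$ and $\eps=1/2$. The function $u$ is continuous, it is $3/2$-Lipschitz in $t$, and $u\ge t-1/2$. Hence $E(t):=\epi u(t,\cdot)$ is a Lipschitz tube and $\bigcap_{t\ge t_0}E(t)=\emptyset$. Since $U$ has no boundary, $D^-u=\emptyset$ outside $Z_0$.

Every point where $D^-u\neq\emptyset$ belongs to one of the closed sets
\[C_m:=\{z\mid u(z')\ge u(z)-m|z'-z|\text{ whenever }|z'-z|\le1/m\}.\]
Let $Z'$ be the graph of $u$ over $Z_0\cap\bigcup_mC_m$. The function $u$ is $m$-Lipschitz on each subset of $C_m$ of diameter at most $1/m$. So $Z'$ is a countable union of bi-Lipschitz graphs over subsets of $Z_0$, and it is purely unrectifiable and $\Hs^\varphi$-null.

At interior points of $\epi u$ there is nothing to prove. Let $(\tau,p,q)$ be a normal at $(z,u(z))\notin Z'$. Then $q\le0$, and $q<0$ would give an element of $D^-u(z)$. So $q=0$. Both vectors $(\pm1,0,3/2)$ are tangent to $\epi u$, whence $\tau=0$. Thus the time direction is orthogonal to all normals, and it belongs to $\clco\T_{\epi u}(z,u(z))$.
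\end{proof}

\subsection{Proof of Theorem \ref{th_pos}}

Let $Z$ denote the exceptional set. By translation and concatenation, it is enough to find a viable solution on a compact interval $[0,T]$, starting from a given $x_0\in E(0)$.

\medskip\noindent\textbf{(A)}: \emph{Reduction to a Lipschitz tube.} Fix $R>(1+|x_0|)\exp\int_0^T\rho$ and put
\[\sigma(t):=t+V(t)+\int_0^t(\rho+c_{R+1}).\]
Let $\vartheta:[0,S]\to[0,T]$ be the inverse of $\sigma$. Both $\vartheta$ and the tube $\tilde E:=E\circ\vartheta$ are $1$-Lipschitz. Put $K:=\gr\tilde E$ and $\Phi_0(s,x):=\vartheta'(s)\Phi(\vartheta(s),x)$. This map is measurable in $s$, by \eqref{area} applied on the line. By a change of variables, $\vartheta'\cdot(\rho+c_{R+1})\circ\vartheta\le1$ a.e. With $P$ the projection onto $(R+1)\B$, define
\[\tilde\Phi(s,x):=\Phi_0(s,Px)+(R+3)\min\{1,(|x|-R)^+\}\,\B.\]
For a.e. $s$, the map $\tilde\Phi(s,\cdot)$ is bounded by $L:=2R+5$ and is $L$-Lipschitz. It equals $\Phi_0$ on $R\B$, contains $\Phi_0$ on $(R+1)\B$, and contains $\B$ for $|x|\ge R+1$. It contains $0$ if $\vartheta'(s)=0$. For the remaining $s$ we put $\tilde\Phi=\{0\}$. Let $\tilde H(s,y,e):=\max_{v\in\tilde\Phi(s,y)}\ps ev$.

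It suffices to show that $\tilde E$ is viable for $\tilde\Phi$. Indeed, let $\tilde x$ be a viable solution from $x_0$. It stays in $R\B$ by Gronwall's lemma. So $x:=\tilde x\circ\sigma$ satisfies $x(t)\in E(t)$ and, changing variables,
\[\ps{e}{x(t_2)-x(t_1)}\le\int_{t_1}^{t_2}\max_{v\in\Phi(t,x(t))}\ps ev\,dt\qquad\text{for all }e\text{ and }t_1<t_2.\]
Hence $x$ is absolutely continuous and $x'\in\Phi(t,x)$ a.e.

The map $\sigma$ sends $\mu_E$-null sets to null sets. So there is a set $\mathscr C\subset]0,S[$ of full measure such that, for $s\in\mathscr C$, the derivative $\vartheta'(s)$ exists, the above properties of $\tilde\Phi$ hold, and the tangency assumption holds at the time $\vartheta(s)$. As $\tilde H$ is locally Lipschitz in $(y,e)$, uniformly in $s$, we can also assume that each $s\in\mathscr C$ is a Lebesgue point of all the functions $\tilde H(\cdot,y,e)$. We shall use three facts.
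\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item If $(s,y)\in K$ and $s<S$, then $(1,w)\in\T_K(s,y)$ for some $|w|\le1$.
\item If $(s,y)\in K$, $s\in\mathscr C$ and $(\vartheta(s),y)\notin Z$, then the assumed condition, \eqref{T} or \eqref{coT}, holds for $\tilde E$ and $\tilde\Phi$ at $(s,y)$.
\item Let $Z$ be purely unrectifiable and $\gamma$ be Lipschitz. For a.e. $s$ with $(s,\gamma(s))\in K$ and $(\vartheta(s),\gamma(s))\in Z$, condition \eqref{T} holds for $\tilde E$ and $\tilde\Phi$ at $(s,\gamma(s))$.
\end{enumerate}

Fact (F1) holds because $\tilde E$ is $1$-Lipschitz, and it gives (F2) when $|y|\ge R+1$. Let $|y|<R+1$. If $\vartheta'(s)>0$, the homeomorphism $(s,y)\mapsto(\vartheta(s),y)$ has an invertible differential at the given point. This differential maps one contingent cone onto the other, and (F2) follows. If $\vartheta'(s)=0$, either condition implies that $\T_{\gr E}(\vartheta(s),y)$ contains a vector with positive first component. So there are $s_i\downarrow s$ and $y_i\in\tilde E(s_i)$ with $|y_i-y|=O(\vartheta(s_i)-\vartheta(s))=o(s_i-s)$. Then $(1,0)\in\T_K(s,y)$ and $0\in\tilde\Phi(s,y)$.

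For (F3), note that $\vartheta'=0$ and $\gamma'=0$ a.e. on the set considered, by \eqref{area}. All but countably many points of this set are limits of decreasing sequences in it. So again $(1,0)\in\T_K$ and $0\in\tilde\Phi$.

By Proposition \ref{FPR} and separation, it remains to prove that, for a.e. $s_0\in\mathscr C$ and all $y_0\in\tilde E(s_0)$,
\begin{equation}\label{goal}
\tau\le\tilde H(s_0,y_0,e)\qquad\text{for all }(\tau,-e)\in\T_K(s_0,y_0)^-.
\end{equation}
For $e=0$ this follows from (F1), so we assume that $|e|=1$.

\medskip\noindent\textbf{(B)}: \emph{Case} (iii). Suppose that \eqref{goal} fails at $(s_0,y_0)$. Then $(\vartheta(s_0),y_0)\in Z$ by (F2). The normal inequality at time $s_0$ shows that $\tilde E(s_0)$ does not contain $y_0-er$ for small $r>0$. Hence $y_0=x+e\dist(x,\tilde E(s_0))$ for some rational $x$, with $e=\pm1$. So $(s_0,y_0)$ lies on one of countably many Lipschitz graphs. By (F3), such times $s_0$ form a null set.

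\medskip\noindent\textbf{(C)}: \emph{A local estimate.} In cases (i) and (ii), fix $s_0\in\mathscr C$, $y_0$, a normal $(\tau,-e)$ and $0<\eps<1$. Choose $0<r<\eps$ such that
\begin{equation}\label{normal}
\ps{e}{y-y_0}+\eps|y-y_0|\ge(\tau-\eps)(s-s_0)
\end{equation}
for all $(s,y)\in K$ with $0\le s-s_0\le r$ and $|y-y_0|\le r$. Put $\beta(s):=\tilde H(s,y_0,e)+L\eps$, so that $\tilde H(s,y,e)\le\beta(s)$ for $|y-y_0|\le r$. For small $h>0$ let $J:=[s_0,s_0+h]$. We shall find $y\in\tilde E(s_0+h)$, with $|y-y_0|\le r$, such that
\begin{equation}\label{est}
\ps{e}{y-y_0}+\eps|y-y_0|\le\int_J\beta+(3L+4)\eps h.
\end{equation}
Then \eqref{goal} follows from \eqref{normal}, on dividing by $h$ and letting first $h$ and then $\eps$ tend to $0$. We assume that $(L+1)h\le r$ and $s_0+h<S$.

\smallskip
\textsc{Case} (i): By the Vitali-Carath\'eodory theorem, there is a bounded lower semicontinuous function $\hat\beta\ge\beta$ on $J$, with $\hat\beta\ge1$ on $J\setminus\mathscr C$ and $\int_J\hat\beta\le\int_J\beta+\eps h$. For $(s,y)\in K$ with $s\in J$, and small $\kappa>0$, put
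\[q_\kappa(s,y):=\inf\{\ps ew\mid|w|<L+1,\ y+\kappa w\in\tilde E(s+\kappa)\}\le1,\]
and let $q:=\liminf_{\kappa\to0+}q_\kappa$. Each $q_\kappa$ is upper semicontinuous, by the continuity of $\tilde E$. So the sets $\{q>a\}$ are $F_\sigma$, while the sets $\{\hat\beta\le a\}$ are closed. Letting $a$ run over the rationals, we see that
\[\Sigma:=\{(s,y)\in K\mid s\in J,\ |y-y_0|\le r,\ q(s,y)>\hat\beta(s)\}\]
is a union of compact sets $\Sigma_j$, $j\ge1$. At a point of $\Sigma$ we have $s\in\mathscr C$, and \eqref{T} fails for $\tilde E$ and $\tilde\Phi$, since it would give $q\le\beta$. By (F2) and (F3), every Lipschitz graph spends zero time in $\Sigma$.

Consider the $(L+1)$-Lipschitz arcs on $J$ starting from $y_0$. There is an open set $W_j\supset\Sigma_j$ in which the graph of each of them spends time at most $2^{-j}\eps h$. Otherwise, by the Arzel\`a-Ascoli theorem, a limit arc would spend at least this time in every closed neighborhood of $\Sigma_j$, hence in $\Sigma_j$. Put $W:=\bigcup_jW_j$.

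Order by extension the $(L+1)$-Lipschitz arcs $\gamma:[s_0,s]\to\R^d$, $s\in J$, such that $\gamma(s_0)=y_0$, $\gamma(s)\in\tilde E(s)$ and
\[\ps{e}{\gamma(s)-y_0}\le\int_{s_0}^s\big(\hat\beta(a)+\eps+(L+1)\mathbf 1_W(a,\gamma(a))\big)\,da.\]
Since $K$ is closed, chains have upper bounds, so there is a maximal arc $\gamma$. Suppose that its final time $s$ is less than $s_0+h$.

If $(s,\gamma(s))\in W$, we can extend $\gamma$ by a short segment of speed at most $1$, whose graph stays in $W$ and ends in $K$. The inequality is preserved because $\hat\beta\ge-L$. If $(s,\gamma(s))\notin W$, then $q(s,\gamma(s))\le\hat\beta(s)$. So there are arbitrarily short segments ending in $K$ whose velocity $w$ satisfies $|w|<L+1$ and $\ps ew<\hat\beta(s)+\eps/2$. The inequality is preserved by the lower semicontinuity of $\hat\beta$.

Both cases contradict maximality. Thus $s=s_0+h$, and $y=\gamma(s)$ satisfies \eqref{est}.

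\smallskip
\textsc{Case} (ii): Since $\beta\ge0$ where $\vartheta'=0$, monotone convergence gives $\Lambda>0$ such that
\[\int_J\max\{\beta,-\Lambda\vartheta'\}\le\int_J\beta+\eps h.\]
Take $\pi(t,x)=\Lambda't+\ps{e'}{x}$ with $|\Lambda'-\Lambda|+|e'-e|\le\eps$ and $\mu(\pi(Z))=0$. Lemma \ref{zah} in the Appendix provides an everywhere differentiable $g$ with $0\le g\le\eps h$, $0\le g'\le1$, and $g'=1$ on $\pi(Z)$. For $s\in J$ put
\begin{gather*}
\Psi(s,x):=\ps{e}{x-y_0}+2\eps\sqrt{|x-y_0|^2+h^2}-g(\pi(\vartheta(s),x)),\\
m(s):=\min\{\Psi(s,y)\mid y\in\tilde E(s),\ |y-y_0|\le r\}.
\end{gather*}
As $\dist(y_0,\tilde E(s))\le h$, we have $m\le4h$. By \eqref{normal}, every minimizer $y$ then satisfies $\eps|y-y_0|\le(|\tau|+6)h$. So $|y-y_0|\le r/2$ for small $h$. Since $\Psi$ and $\tilde E$ are Lipschitz, it follows that $m$ is Lipschitz on $J$.

Let $s\in\mathscr C$ be an interior point of $J$ at which $m$ is differentiable, and let $y$ be a minimizer. The function $\Psi-m$ is differentiable at $(s,y)$, and it has a local minimum on $K$ there. Put $\lambda:=g'(\pi(\vartheta(s),y))\in[0,1]$. For every $(1,w)\in\clco\T_K(s,y)$ with $|w|\le L$ we obtain
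\[m'(s)\le\ps{D\Psi(s,y)}{(1,w)}\le(1-\lambda)\ps ew-\lambda\Lambda\vartheta'(s)+3L\eps.\]
If $(\vartheta(s),y)\in Z$, then $\lambda=1$ and we take $w$ from (F1). Otherwise we take $w\in\tilde\Phi(s,y)$ from (F2). In both cases $m'(s)\le\max\{\beta(s),-\Lambda\vartheta'(s)\}+3L\eps$. Since $m(s_0)\le2\eps h$, integration gives
\[m(s_0+h)\le\int_J\beta+(3L+3)\eps h.\]
As $g\le\eps h$, any minimizer at time $s_0+h$ satisfies \eqref{est}. \qed

\subsection{Proof of Corollary \ref{cor}}

Let $u_1,u_2$ be two such functions and $E_i(t)=\epi u_i(t,\cdot)$. Fix $Y_0\in E_1(t_0)$ and $\eps>0$. Take $T>t_0$ with $|u_i(T,\cdot)|\le\eps$ for $i=1,2$. By Theorem \ref{th_pos}, there is a solution $Y=(x,\zeta)$ of $Y'\in\Phi(t,x)$ on $[t_0,T]$, viable in $E_1$, with $Y(t_0)=Y_0$. Then $Y(T)+(0,2\eps)\in E_2(T)$.

Modify $Y'$ on a null set so that $Y'(t)\in\Phi(t,x(t))$ for every $t$. For $s\in[0,T-t_0]$ put
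\[\Phi^\circ(s,(y,\zeta)):=-Y'(T-s)+c(T-s)\,|y-x(T-s)|\,\B.\]
This map satisfies \textbf{D}, and its values meet $-\Phi(T-s,y)$. By the inclusion in \eqref{cont}, or its convexified version, Theorem \ref{th_pos} applies to $\Phi^\circ$ and to the tube $s\rightsquigarrow E_2(T-s)$. By Gronwall's lemma, the only trajectory of $\Phi^\circ$ from $Y(T)+(0,2\eps)$ is $Y(T-\cdot)+(0,2\eps)$. Hence $Y_0+(0,2\eps)\in E_2(t_0)$. Letting $\eps\to0$ gives $E_1(t_0)\subset E_2(t_0)$, and we conclude by symmetry. \qed

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

We first derive the known consequence of Zahorski's lemma that was used above.

\begin{lemma}\label{zah}
Let $\mathscr N\subset\R$ be a null set and $\kappa>0$. There is an everywhere differentiable function $g:\R\to[0,\kappa]$ with $0\le g'\le1$ and $g'=1$ on $\mathscr N$.
\end{lemma}

\begin{proof}
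We may assume that $\mathscr N$ is a $G_\delta$ set. Zahorski's lemma \cite[Lemma 11]{Zah} states that, for an $F_\sigma$ set having density one at each of its points, there is an approximately continuous $f:\R\to[0,1]$ which is positive exactly on that set. Take such an $f$ for $\R\setminus\mathscr N$. Let $W\supset\mathscr N$ be open with $\mu(W)\le\kappa$, and put $f_1:=\dist(\cdot,W^c)$. The function $f_1/(f+f_1)$ is approximately continuous, takes values in $[0,1]$, equals $1$ on $\mathscr N$, and vanishes outside $W$. Its integral from $-\infty$ has the required properties.
\end{proof}

\begin{proposition}\label{prop_rem}
Let $H$ be continuous, let $Z\subset\R^{1+n}$ have null projections, and let $u$ be locally Lipschitz on an open set $O$. If $u$ satisfies the viscosity inequalities for \eqref{HJ} on $O\setminus Z$, then it is a viscosity solution in $O$.
\end{proposition}

\begin{proof}
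We treat $D^-u$; the other inequality follows by considering $-u$. Suppose that $u-\psi$ has a strict local minimum at $z_0$, with $\psi\in C^1$ and $G(z_0,D\psi(z_0))<0$. Take a closed ball $B\subset O$ centered at $z_0$, on which the minimum is strict, and $0<\eps<1$, such that $G(z,\xi)<0$ whenever $z\in B$ and $|\xi-D\psi(z)|\le\eps$. Fix $\Lambda>\Lip(u|_B)+\max_B|D\psi|+1$. Take a functional $\pi$, identified with a vector, such that $|\pi-(\Lambda,0)|\le\eps$ and $\mu(\pi(Z))=0$. Let $g$ be given by Lemma \ref{zah} for $\pi(Z)$, with $\kappa$ so small that $u-\psi-g\circ\pi$ attains its minimum over $B$ at an interior point $z$. Then
\[\xi:=D\psi(z)+g'(\pi(z))\,\pi\in D^-u(z).\]
Since $G$ is decreasing in $\tau$, we have $G(z,\xi)<0$, and so $z\in Z$. But then $g'(\pi(z))=1$ and $|\xi|>\Lip(u|_B)$, which is impossible.
\end{proof}

\end{document}
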